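# A short proof of finite termination for the greedy spectral simplex method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov and Protasov compute the closest stable non-negative matrix in the $\ell_\infty$ and $\ell_1$ operator norms by minimizing the spectral radius over a product family. Their main theorem states that the greedy spectral simplex method is well defined and finds the global minimum in finitely many steps. Here the rows range over polyhedra in the non-negative orthant, new rows are taken at vertices, and the matrix is updated in place. Neither positivity nor irreducibility is assumed. We give a short proof of this theorem. It is based on one inequality for left eigenvectors and on the monotonicity of right eigenvectors along the run. It needs no perturbation of the family, no Farkas lemma, and no Frobenius normal form. It also repairs an inaccurate step of the original argument.

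**Keywords:** non-negative matrix, spectral radius, product family, Schur stability, policy iteration

**AMS 2010** *subject classification: 15B48, 90C26, 65F15*

## 1 Introduction

We consider the problem

$$\rho(Y)\ \to\ \min:\qquad Y\in\mathcal F=\mathcal F^{(1)}\times\cdots\times\mathcal F^{(n)}, \tag{1}$$

where $\rho$ is the spectral radius and the $i$th row of $Y$ is chosen from a nonempty polyhedron $\mathcal F^{(i)}\subset\mathbb R^n_+$, independently of the other rows. The greedy spectral simplex method of Nesterov and Protasov [10] alternates two operations. It computes a suitable leading eigenvector, and then replaces the rows by vertices having the least scalar product with it. By Theorem 8 of [10], the method is well defined and solves (1) in finitely many steps. Our aim is a simple proof of this theorem.

**Motivation.** For $A\ge0$, the set $\{Y\ge0:\ \|Y-A\|_\infty\le\tau\}$ is a family of the form (1). Hence the distance from $A$ to the non-negative matrices with $\rho\le1$ can be found by solving (1) inside a bisection in $\tau$. Transposition gives the same for the $\ell_1$-norm. These families contain reducible matrices. For them, a step may leave the spectral radius unchanged, and one has to exclude cycling.

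Methods of this type appear in the theory of multiplicative Markov decision processes [8, 12], in matrix optimization [9, 11], and in entropy games [2]. The proof in [10] describes a single step by means of the Farkas lemma and the Frobenius normal form. It then proves termination for strictly positive families, and transfers it to the general case by a perturbation, using continuity of simple eigenvectors. Cvetković and Protasov [4] adapt the method to Boolean matrices and refer to the same proof. In [3] they study a different choice of eigenvectors, and again exclude cycling by a perturbation.

We argue directly. While the spectral radius stagnates in the inner loop, the eigenvector decreases and stays fixed on the so-called basic set. If a matrix occurred twice, the difference of its two eigenvectors would be a leading eigenvector with a smaller support, which the method rules out.

The ingredients have known sources. Monotonicity of the current vector is the classical argument for policy iteration [7]. Akian, Cochet-Terrasson, Detournay and Gaubert [1] handle degenerate steps in mean payoff games by reducing a super-harmonic vector, and the limit in our Lemma 2 is a linear instance of that idea. Pairing with a left eigenvector is standard [13, Chapter 1]. The description of the basic set by a left eigenvector appears in [4]. The subtraction that opens the proof of Lemma 1 and the final optimality test are those of [10]. Our contribution is to combine these into a direct proof for the method of [10].

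**Contents.** Section 2 contains two lemmas, and Section 3 contains the algorithm and the proof of the theorem. Section 4 gives two examples concerning the formulation in [10]. The independent Section 5 derives the formulas of [10] for the closest unstable matrix.

**Notation.** We write $x^{(i)}$ for the components of a vector, and $X^{(i)}$, $X^{(i,j)}$ for the rows and entries of a matrix. Inequalities and absolute values are entrywise. By $x|_K$ and $X|_K$ we denote the subvector and the principal submatrix on an index set $K$.

A *leading eigenvector* of $X\ge0$ is a nonzero $v\ge0$ with $Xv=\rho(X)v$. It is *minimal* if the support of no other leading eigenvector is a proper subset of $\operatorname{supp}(v)$. An eigenvalue is *simple* if its algebraic multiplicity is one.

A nonempty index set $K$ is *closed* for $X$ if $X^{(i,j)}=0$ whenever $i\in K$ and $j\notin K$. Equivalently, the corresponding coordinate subspace is invariant for $X^T$. A matrix is *irreducible* if it has no proper closed set. A *basic set* of $X$ is a closed set $\mathcal H$ such that $X|_{\mathcal H}$ is irreducible and $\rho(X|_{\mathcal H})=\rho(X)$.

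Apart from elementary linear algebra, we use two facts [6]. Every non-negative square matrix has a leading eigenvector, and hence a minimal one. For every square matrix, $\rho(X)=\lim_{k\to\infty}\|X^k\|^{1/k}$.

## 2 Matrices with a positive minimal eigenvector

In this section, $X\ge0$ is a matrix with $\rho(X)=1$ and with a minimal leading eigenvector $v>0$. We fix a leading eigenvector $u$ of $X^T$ and put $\mathcal H=\operatorname{supp}(u)$.

### 2.1 The basic set

**Lemma 1** *Every real solution of $X^Tw=w$ is a multiple of $u$, and $\mathcal H$ is the unique basic set of $X$.*

**Proof:**
Let $Xz=z$ with $z$ real, and let $t=\min_i z^{(i)}/v^{(i)}$. The vector $z-tv$ is non-negative, is fixed by $X$, and has a zero component. By minimality of $v$, it is zero. So the fixed vectors of $X$ form a line, and therefore so do those of $X^T$.

The set $\mathcal H$ is closed, because $\sum_i u^{(i)}X^{(i,j)}=u^{(j)}=0$ for $j\notin\mathcal H$. Let $K$ be any closed set. Then $X|_K$ fixes $v|_K$, so $(X|_K)^T$ also has a nonzero fixed vector. Since $K$ is closed, its extension by zeros is fixed by $X^T$ and hence is a multiple of $u$. Thus $\mathcal H\subset K$.

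So $\mathcal H$ is the smallest closed set, and therefore the only closed set on which $X$ is irreducible. Finally, $X|_{\mathcal H}$ has the eigenvalue $1$ and is a diagonal block of a block triangular form of $X$. Hence $\rho(X|_{\mathcal H})=1$. □

### 2.2 Improving the rows

**Lemma 2** *Let a matrix $X'\ge0$ and an index set $\mathcal I$ satisfy*

$$X'^{(i)}=X^{(i)}\quad (i\in\mathcal I),\qquad\qquad \langle X'^{(i)},v\rangle<v^{(i)}\quad (i\notin\mathcal I).$$

*a) If $\mathcal H\subset\mathcal I$, then $\rho(X')=1$. This eigenvalue is simple and has an eigenvector $v'$ such that*

$$0\le v'\le X'v\le v,\qquad v'|_{\mathcal H}=v|_{\mathcal H}. \tag{2}$$

*b) If $\mathcal H\not\subset\mathcal I$, then $\rho(X')<1$.*

**Proof:**
We have $X'v\le v$, with equality exactly on $\mathcal I$. Suppose that $\mu=\rho(X')\ge1$, and take any real $w\ne0$ with $(X')^Tw=\mu w$. Then $\mu|w|\le (X')^T|w|$, and so

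$$\mu\,\langle |w|,v\rangle\ \le\ \langle |w|,X'v\rangle\ \le\ \langle |w|,v\rangle. \tag{3}$$

Since $v>0$, this forces $\mu=1$ and $\operatorname{supp}(|w|)\subset\mathcal I$. The rows of $X$ and $X'$ agree on $\mathcal I$, so $X^Tw=(X')^Tw=w$. By Lemma 1, $w$ is a multiple of $u$, whence $\mathcal H\subset\mathcal I$. This proves b).

Now let $\mathcal H\subset\mathcal I$. Then $(X')^Tu=u$, so $\mu\ge1$. By the previous paragraph, $\mu=1$ and its eigenspace is a line. The non-negative vectors $v\ge X'v\ge (X')^2v\ge\cdots$ converge to a fixed vector $v'$ of $X'$. All of them agree with $v$ on $\mathcal H$, because $\mathcal H$ is closed and its rows are unchanged. This gives (2).

If the eigenvalue $1$ were not simple, we would have $X'z-z=v'$ for some $z$. Taking the scalar product with $u$ gives $0=\langle u,v'\rangle=\langle u,v\rangle>0$, a contradiction. □

## 3 Greedy spectral simplex method

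### 3.1 The algorithm

We state Algorithm 1 of [10] in terms of the current $n\times n$ matrix $Y$.

> **Algorithm 1.** Choose any $Y\in\mathcal F$.
>
> (∗) *New iteration.* Take any minimal leading eigenvector $v$ of $Y$.
>
> (∗∗) *Step.* Put $\mathcal S=\operatorname{supp}(v)$ and $X=Y|_{\mathcal S}$. Let $\mathcal H\subset\mathcal S$ be the basic set of $X$, and let
> $$\mathcal I=\Big\{i\in\mathcal S:\ \langle Y^{(i)},v\rangle=\min_{x\in\mathcal F^{(i)}}\langle x,v\rangle\Big\}.$$
> If $\mathcal I=\mathcal S$, stop and return $Y$.
>
> Otherwise, obtain $Y'$ from $Y$ by replacing each row $i\in\mathcal S\setminus\mathcal I$ with any vertex of $\mathcal F^{(i)}$ that minimizes $\langle x,v\rangle$. Put $X'=Y'|_{\mathcal S}$.
>
> a) If $\mathcal H\subset\mathcal I$, let $v'$ be the leading eigenvector of $X'$, extended by zeros. Set $Y:=Y'$, $v:=v'$ and go to (∗∗).
>
> b) If $\mathcal H\not\subset\mathcal I$, set $Y:=Y'$ and go to (∗).

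**Comments.** A minimizing vertex exists, since $\mathcal F^{(i)}\subset\mathbb R^n_+$ and $v\ge0$. The two branches of [10] in which $v'$ keeps or loses full support are both covered by a), because $\mathcal S$ is recomputed at each step.

Our $Y$ is the matrix $X_k$ of [10], updated in place. This is what the main loop there presupposes when it takes $X$ to be a principal submatrix of $X_k$. Example 2 shows that this reading is necessary.

### 3.2 Correctness and finite termination

**Theorem 1** *Let $\mathcal F^{(1)},\dots,\mathcal F^{(n)}\subset\mathbb R^n_+$ be nonempty polyhedra with $N_1,\dots,N_n$ vertices. For every initial matrix and all choices allowed in Algorithm 1, the following holds.*

*1) The algorithm is well defined. At each step, $v$ is a minimal leading eigenvector of $Y$, and $X$ has a unique basic set and a simple leading eigenvalue $\rho(X)=\rho(Y)$. In case a), $\rho(X')=\rho(X)$ is a simple eigenvalue of $X'$. In case b), $\rho(X')<\rho(X)$.*

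*2) No two steps start with the same matrix $Y$. The algorithm stops after at most $\prod_i(N_i+1)$ steps.*

*3) The returned matrix is a global solution of problem (1).*

**Proof:**
1) Consider a step at which $v$ is a minimal leading eigenvector of $Y$, as is the case after (∗). Put $\lambda=\rho(Y)$. Since $Yv=\lambda v$, the rows outside $\mathcal S$ vanish on the columns in $\mathcal S$. These rows are not changed, so, with $\mathcal S$ listed first,

$$Y=\begin{pmatrix}X&*\\0&D\end{pmatrix},\qquad Y'=\begin{pmatrix}X'&*\\0&D\end{pmatrix}. \tag{4}$$

The eigenvectors of $X$ and $X'$, extended by zeros, are exactly the eigenvectors of $Y$ and $Y'$ supported in $\mathcal S$. Hence $\rho(X)=\lambda$, and $v|_{\mathcal S}$ is a positive minimal leading eigenvector of $X$.

If $\lambda=0$, then $X=0$, and $|\mathcal S|=1$ by minimality. In this case $\mathcal H=\mathcal I=\mathcal S$ and the algorithm stops.

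If $\lambda>0$, we apply Lemmas 1 and 2 to $X/\lambda$ and $X'/\lambda$. They give all the assertions on $X$ and $X'$. (For the simplicity of $\rho(X)$, use Lemma 2 with no row changed.) In case a), we have $\rho(Y')=\lambda$ by (4), and $v'$ is, up to scaling, the only leading eigenvector of $Y'$ supported in $\mathcal S$. So $v'$ is minimal, and the argument applies to the next step.

2) By (4), a step changes the spectrum of $Y$ only by replacing the eigenvalues of $X$ with those of $X'$. Let $m(Y)$ be the algebraic multiplicity of $\rho(Y)$. Case a) preserves the pair $(\rho(Y),m(Y))$. Case b) removes one copy of $\lambda$ and introduces only eigenvalues of smaller modulus, so the pair strictly decreases in the lexicographic order. Hence a matrix cannot occur in two different iterations.

Within one iteration, we normalize each new eigenvector as in (2), which does not affect the run. Since $\mathcal I\ne\mathcal S$, we get

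$$v'\le v,\qquad v'\ne v,\qquad v'|_{\mathcal H}=v|_{\mathcal H}.$$

In particular, $\mathcal H\subset\operatorname{supp}(v')$. The rows in $\mathcal H$ are unchanged, so $\mathcal H$ is the basic set of the next step as well.

Suppose that $Y$ occurs with a vector $v$, and later in the same iteration with a vector $\tilde v$. Then $v-\tilde v$ is non-negative, nonzero, and vanishes on $\mathcal H$. It is therefore a leading eigenvector of $Y$ supported in $\operatorname{supp}(v)\setminus\mathcal H$. This contradicts the minimality of $v$.

Thus no matrix is repeated. Each row is either the initial one or a vertex, which gives the bound on the number of steps.

3) At the last step, every $Z\in\mathcal F$ satisfies $Zv\ge\lambda v$. This holds on $\mathcal S$ because $\mathcal I=\mathcal S$, and outside $\mathcal S$ because $v$ vanishes there. Hence $Z^kv\ge\lambda^kv$ for all $k$, and $\rho(Z)\ge\lambda=\rho(Y)$. □

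**Remark 1** *The polyhedral structure was used only to have the new rows exist and belong to finite sets. So the same proof covers finite sets $\mathcal F^{(i)}$.*

## 4 Examples

The proof in [10] asserts that the spectral radius of the full matrix strictly decreases from one iteration to the next. This can fail, which is why we keep track of the multiplicity $m(Y)$.

**Example 1** Let $\mathcal F^{(1)}=\operatorname{Conv}\{(1,1),(1,0),(0,2)\}$ and $\mathcal F^{(2)}=\operatorname{Conv}\{(1,1),(0,1)\}$. With $v=(1,1)^T$ and then $v=(1,0)^T$, two steps of type b) give

$$\begin{pmatrix}1&1\\1&1\end{pmatrix}\ \to\ \begin{pmatrix}1&0\\0&1\end{pmatrix}\ \to\ \begin{pmatrix}0&2\\0&1\end{pmatrix}.$$

The second step leaves $\rho(Y)=1$ and lowers $m(Y)$ from $2$ to $1$. The first step shows that $\rho(X')$ need not be simple in case b). The algorithm does not require this, since (∗) accepts any minimal eigenvector. □

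The next example shows that a row leaving $\mathcal S$ must keep its latest value. In other words, $X_k$ in formula (43) and in the return line of [10] cannot mean the matrix from the beginning of the iteration.

**Example 2** Let

$$\mathcal F^{(1)}=\operatorname{Conv}\{(0,1,0),(0,0,0)\},\quad \mathcal F^{(2)}=\operatorname{Conv}\{(0,0,2),(4,0,1)\},\quad \mathcal F^{(3)}=\{(0,0,1)\}.$$

Two steps of type a), with $\mathcal H=\{3\}$, give

$$\begin{pmatrix}0&1&0\\0&0&2\\0&0&1\end{pmatrix}\ \to\ \begin{pmatrix}0&0&0\\0&0&2\\0&0&1\end{pmatrix}\ \to\ \begin{pmatrix}0&0&0\\4&0&1\\0&0&1\end{pmatrix}.$$

The eigenvectors are $(2,2,1)^T$, $(0,2,1)^T$ and $(0,1,1)^T$. The algorithm stops with $\mathcal S=\{2,3\}$ and the optimal value $1$. Restoring the initial first row would give a matrix with spectral radius $2$. □

## 5 Closest unstable matrix

For completeness, we derive the explicit formulas of [10, Theorems 1 and 6]. Formulas of this kind are known for stability radii of positive systems [5], and the argument is the standard one with a weighted norm. Let $e$ be the vector of ones, $e_k$ the $k$th coordinate vector, and $\|A\|_{\max}=\max_{i,j}|A^{(i,j)}|$.

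**Proposition 1** *Let $A\ge0$ and $\rho(A)<1$. Put $x=(I_n-A)^{-1}e$, and let $x^{(k)}$ be its largest component. The distance from $A$ to the set $\{Z:\rho(Z)\ge1\}$ is $1/x^{(k)}$ in the $\ell_\infty$ operator norm and $1/\langle x,e\rangle$ in the max-norm. It is attained, respectively, at the matrices $A+ee_k^T/x^{(k)}$ and $A+ee^T/\langle x,e\rangle$, both of spectral radius one.*

**Proof:**
We have $x=\sum_{j\ge0}A^je>0$ and $Ax=x-e$. Every matrix $Z$ satisfies

$$\rho(Z)\ \le\ \max_i\ (|Z|x)^{(i)}/x^{(i)},$$

because the right-hand side is the operator norm induced by the vector norm $\max_i|y^{(i)}|/x^{(i)}$. If $Z$ is closer to $A$ than the stated distance, then $|Z-A|x<e$. Hence $|Z|x<x$ and $\rho(Z)<1$. The two stated matrices are non-negative and fix $x$, so their spectral radius is one. □

## 6 Conclusion

Finite termination of the greedy spectral simplex method on non-negative polyhedral product families follows from two monotonicity properties. Between iterations, the pair formed by the spectral radius and its multiplicity decreases. Within an iteration, the eigenvector decreases and stays fixed on the basic set. Both properties are obtained from Lemma 2, with no reduction to positive matrices. The resulting bound on the number of steps is exponential in general, and we make no claim of polynomial complexity.
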